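# What a Rank Costs: A Worst-Case Law for Layer-Wise Rank Selection During Training with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression requires a rank for every layer. Standard guarantees price this choice by the discarded singular values and a single Lipschitz or smoothness constant, so they cannot say what is gained by updating the weights while the rank is lowered. We determine this gain in the worst case, up to logarithmic factors in the rank, for twice continuously differentiable and possibly nonconvex losses.

Let a layer have singular values $\sigma_1\ge\dots\ge\sigma_d$. Suppose that, throughout the region where it is updated, the $j$-th largest eigenvalue of its Hessian block is at most $\beta_j$ for every $j\ge2$. Set
$$E(k)=\max_{k\le t\le d}\ \beta_{kt}\,t^2\sigma_t^2/k .$$
A deterministic procedure reaches rank $O(k\log^2 d)$ with a loss increase of at most $E(k)$ plus any positive tolerance, and these bounds add over layers. Conversely, for $k\ge100$, some loss obeying the same bounds is minimized at the given weights and increases by at least $E(k)$ on every matrix of rank at most $k/100$. For quadratic losses, the same law holds with $\beta_{t^2}$ in place of $\beta_{kt}$ and one more logarithm. For constant $\beta_j$, we find the worst-case loss exactly: it is a rank-$k$ form of the squared Hoyer penalty.

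## 1 Introduction

Low-rank factorization reduces the memory and computation of a neural network, at a cost in accuracy that depends on the ranks chosen. [Guo and Yu, 2025] identified two gaps in this area. There is no general principle that says how much training loss a rank constraint costs, and ranks are usually chosen only after training has finished. They bounded the loss caused by truncating the singular value decomposition (SVD) of each layer. They also observed experimentally that lowering ranks during training beats truncating afterwards, and that the squared Hoyer penalty beats the nuclear norm.

Their bound concerns a single truncation of fixed weights, so it explains neither observation. Once the weights can move, the cost of a rank depends on how many directions of the loss are sharp. The Hessians of trained networks typically have a few large eigenvalues and many small ones [Ghorbani *et al.*, 2019], which leaves room to steer around the sharp directions. The difficulty is that these directions rotate as the weights move, so one quadratic model is not enough.

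In this paper, we express the cost of a rank through two spectra: that of the weight matrix and that of the Hessian. Our contributions are as follows.

- For $C^2$ losses, we prove upper and lower bounds that match up to a factor $O(\log^2 d)$ in the rank, for every pair of spectra (Theorems 1 and 2). The worst case is over losses whose Hessian eigenvalues, other than the largest, obey given bounds. It separates over layers.
- We prove the corresponding law for quadratic losses (Theorem 3). For $\beta_j=j^{-a}$ and $\sigma_i=i^{-b}$, we obtain the exact order of both laws off their critical lines, at ranks between $C\log d$ and $d/100$ (Corollary 1). Dependence on the width disappears above $a+2b=2$ for general losses and above $a+b=1$ for quadratic ones.
- For constant eigenvalue bounds, we show that the exact worst-case loss is a Hoyer-type penalty (Theorem 4). We also give rigorous counterparts of the two experimental observations (Propositions 1 and 2).

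| Approach | Information about the loss | Guarantee |
|---|---|---|
| [Guo and Yu, 2025] | Product of Lipschitz constants | Loss proportional to $\sigma_{k+1}/\sigma_1$ at rank $k$ |
| Truncation at a minimizer | Largest Hessian eigenvalue $\lambda_1$ | Loss $\frac12\lambda_1\sum_{i>k}\sigma_i^2$ at rank $k$ |
| [Barvinok, 1995; Pataki, 1998] | Depends on $m$ fixed linear measurements | No loss at rank $O(\sqrt m)$ |
| This paper | Hessian eigenvalue bounds, with varying eigenvectors | Loss $E(k)$ at rank $O(k\log^2d)$, and a converse |

Table 1: Guarantees for compressing one layer.

## 2 Related Work

### 2.1 Low-Rank Training

[Yang *et al.*, 2020] train layers in SVD form with nuclear or Hoyer penalties. [González-Martínez and Liu, 2026] analyze how a gradient step on the Hoyer penalty changes the singular values.

The function $V_k$ in our Theorem 4 is known. It is the squared spectral $k$-support norm [McDonald *et al.*, 2014] minus the squared Frobenius norm, and it is the least variance of an unbiased rank-$k$ approximation [Benzing *et al.*, 2019]. In least squares, it is an exact penalty for the rank constraint when its weight dominates the largest Hessian eigenvalue [Carlsson, 2019]. We replace that eigenvalue by lower ones, allow nonconvex losses, and prove that the resulting cost is exact.

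### 2.2 Rank Selection

Post-training methods use activations [González-Martínez, 2025] or first-order loss changes [Abbasi *et al.*, 2026]. Second-order corrections go back to work on pruning [Hassibi and Stork, 1992]. [Zaccone *et al.*, 2026] show, in a linear model, that selecting components after factorized training is almost never optimal.

The closest mathematical results are the rank reduction theorem for linear measurements [Barvinok, 1995; Pataki, 1998] and its approximate version by Gaussian sampling [So *et al.*, 2008]. Theorem 4 and Proposition 1 use Pataki's dimension count. Moving orthogonally to the currently dangerous directions is an idea from discrepancy theory [Lovett and Meka, 2015]. Our lower bound uses the barrier function of [Batson *et al.*, 2012].

## 3 Preliminaries

### 3.1 Problem Formulation

A network has weights $\mathcal W=(W^1,\dots,W^L)$, where $W^l\in\mathbb R^{p_l\times q_l}$ and $d_l=\min(p_l,q_l)$. Its loss $f(\mathcal W)$ is $C^2$, and the architecture is otherwise arbitrary. We drop the index $l$ when discussing one layer.

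Matrices carry the Frobenius inner product. Let $H$ be the Hessian of $f$ with respect to the layer alone. Its eigenvalues are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, and we write $H[\Delta]=\langle\Delta,H\Delta\rangle$.

A *profile* is a sequence $\beta_2\ge\beta_3\ge\dots\ge0$. The layer *has profile $\beta$* on a set if $\lambda_j(H)\le\beta_j$ for $2\le j\le pq$ at every point of the set. The largest eigenvalue and all eigenvectors are unrestricted.

For a matrix $W$ and a profile $\beta$, the worst-case cost of rank $r$ is
$$\mathcal E(r)=\sup_f\ \inf_{\operatorname{rank}\widehat W\le r}\ \big[f(\widehat W)-f(W)\big].$$
The supremum is over $C^2$ functions with profile $\beta$ on all of $\mathbb R^{p\times q}$. We write $\mathcal Q(r)$ for the same supremum over quadratic functions.

### 3.2 SVD Factorization and the Tail Core

Write $W=\sum_{i\le d}\sigma_iu_iv_i^T$, and let $W_k$ be its rank-$k$ truncation. Let $\bar U$ and $\bar V$ collect the remaining $d-k$ singular vectors. Our algorithm stays in the compact convex set
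$$\mathcal K=\Big\{W_k+\bar US\bar V^T:\ S\succeq0,\ \operatorname{tr}S=\sum_{i>k}\sigma_i\Big\}.$$
We call $S$ the *core*. We identify a change $\Delta$ of the core with $\bar U\Delta\bar V^T$, which has the same norm. Finally, set
$$E(k)=\max_{k\le t\le d}\frac{\beta_{kt}\,t^2\sigma_t^2}{k},\qquad Q(k)=\max_{k\le t\le d}\frac{\beta_{t^2}\,t^2\sigma_t^2}{k},\qquad J=\lceil\log_2(d/k)\rceil .$$

## 4 Our Approach

### 4.1 Loss Error Bounds Under During-Training Rank Selection

**Theorem 1** (Upper bound). *Let $2\le k_l<d_l$. Suppose that each layer $l$ has profile $\beta^l$ on $\mathcal K^1\times\dots\times\mathcal K^L$. Then this set contains weights $\widehat{\mathcal W}$ with*
$$\operatorname{rank}\widehat W^l\le40J_l^2k_l\quad\text{for all }l,\qquad f(\widehat{\mathcal W})\le f(\mathcal W)+\sum_{l=1}^LE^l(k_l).$$
*For any $\xi>0$, Algorithm 1, applied to the layers in turn, attains these ranks with additional loss at most $\xi$. If the Hessian blocks are $\rho$-Lipschitz, its number of steps is polynomial in $L$, $\max_ld_l$, $\max_l\|W^l\|_*$, $\rho$ and $1/\xi$.*

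The starting weights need not be stationary, and the off-diagonal Hessian blocks do not enter. The converse holds even at a global minimizer.

**Theorem 2** (Lower bound). *Take any weights $\mathcal W$, profiles $\beta^l$ and integers $100\le k_l\le d_l$. There is a smooth loss $f\ge0$, with $f(\mathcal W)=0$ and with these profiles everywhere, such that*
$$f(\widehat{\mathcal W})\ge\sum_{l=1}^LE^l(k_l)\quad\text{whenever }\operatorname{rank}\widehat W^l\le k_l/100\text{ for all }l.$$

Together, the theorems give a rule for the rank. Let $k_\epsilon$ be the least $k\ge2$ with $E(k)\le\epsilon$, and suppose $100<k_\epsilon<d$. Then the least $r$ with $\mathcal E(r)\le\epsilon$ satisfies
$$(k_\epsilon-1)/100<r\le40\,k_\epsilon\lceil\log_2(d/k_\epsilon)\rceil^2 .$$

When the Hessian is constant, the law changes in one index.

**Theorem 3** (Quadratic losses). *For $2\le k<d$, we have $\mathcal Q(120J^3k)\le Q(k)$. For $100\le k\le d$, we have $\mathcal Q(\lfloor k/100\rfloor)\ge Q(k)$, as witnessed by a convex quadratic minimized at $W$.*

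**Corollary 1** (Power laws). *Let $\beta_j=j^{-a}$ and $\sigma_i=i^{-b}$ with $a,b\ge0$. For $C\log d\le r\le d/100$, with all constants depending only on $a$ and $b$,*
$$\mathcal E(r)\asymp\begin{cases}r^{1-2a-2b},&a+2b>2,\\ d^{\,2-a-2b}\,r^{-1-a},&a+2b<2,\end{cases}\qquad \mathcal Q(r)\asymp\begin{cases}r^{1-2a-2b},&a+b>1,\\ d^{\,2-2a-2b}\,r^{-1},&a+b<1.\end{cases}$$

For example, when $a>2$, even a layer whose singular values are all equal can be compressed at a cost independent of its width. Between the two critical lines, a quadratic model predicts a width-independent cost that is false for general losses.

### 4.2 Independent Layer-Wise Rank Reduction

Our procedure transfers the mass of many small singular values into a thin factor $X$. It rests on the identity
$$(X+\alpha Y)(X+\alpha Y)^T+(D-\alpha^2YY^T)=XX^T+D+\alpha(XY^T+YX^T).\tag{1}$$
The weights move along a straight line, and $D$ shrinks for either sign of $\alpha$. If $X$ has about $k$ columns and $D$ has rank about $t$, then $Y$ has about $kt$ degrees of freedom. This is the source of the index in $\beta_{kt}$.

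Fix $\eta>0$. By uniform continuity, there is $\ell>0$ such that each Hessian block changes by at most $\eta$ in operator norm between points of $\prod_l\mathcal K^l$ at distance at most $\ell$.

> **Algorithm 1: Rank reduction for one layer**
>
> **Input:** $W$, $k$, and positive integers $\kappa_0,\dots,\kappa_{J-1}$.
>
> 1. Set $A\leftarrow\operatorname{diag}(\sigma_{k+1},\dots,\sigma_d)$ and $F\leftarrow0$.
> 2. For $s=J-1,\dots,0$, with $t_s=2^sk$:
>    - Split $A=A'+D_0$ spectrally, where $A'$ carries the $t_s$ largest eigenvalues.
>    - Compute $(X,D)\leftarrow\texttt{Absorb}(D_0,t_s,\kappa_s)$.
>    - Set $A\leftarrow A'+D$ and $F\leftarrow F+XX^T$.
> 3. Return the layer with core $F+A$.

> **Algorithm 2:** $\texttt{Absorb}(D_0,t,\kappa)$
>
> 1. Set $T\leftarrow\operatorname{tr}D_0$, $D\leftarrow D_0$ and $X\leftarrow0$, where $X$ has $2\kappa$ columns. The current core is always $F+A'+XX^T+D$.
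> 2. While $\operatorname{rank}D>t$, choose $Y$ with $\|Y\|_F=1$ such that, for $\Delta=XY^T+YX^T$:
>    - (i) the columns of $Y$ lie in the range of $D$;
>    - (ii) its rows lie in the span of $\kappa$ orthonormal eigenvectors of $X^TX$ with the smallest eigenvalues;
>    - (iii) $\langle X,Y\rangle=0$;
>    - (iv) $\Delta$ is orthogonal to the top $\min(\kappa t-1,pq)$ eigenvectors of the current $H$;
>    - (v) $\langle\nabla f,\Delta\rangle\le0$.
>
>    Take the largest $\alpha\le\ell\sqrt{\kappa/(4T)}$ with $D\succeq\alpha^2YY^T$. Set $X\leftarrow X+\alpha Y$ and $D\leftarrow D-\alpha^2YY^T$.
> 3. Return $(X,D)$.

**Lemma 1.** *For $t\ge2$, Algorithm 2 stays in $\mathcal K$ and stops within $d+4T^2/(\kappa\ell^2)$ steps. It returns $0\preceq D\preceq D_0$ with $\operatorname{rank}D\le t$, and it increases the loss by at most $2(\beta_{\kappa t}+\eta)T^2/\kappa$.*

*Proof.* Conditions (i) and (ii) define a space of dimension at least $\kappa(t+1)$. Conditions (iii) and (iv) impose at most $\kappa t$ linear equations. A unit $Y$ therefore exists, and a choice of sign gives (v). By (i), $\alpha>0$.

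By (1), the core moves by $\alpha\Delta$ and remains positive semidefinite. By (iii), its trace is unchanged. Hence $\|X\|_F^2+\operatorname{tr}D=T$ throughout. The $\kappa$ smallest of the $2\kappa$ eigenvalues of $X^TX$ are then at most $T/\kappa$, so (ii) gives
$$\|\Delta\|_F^2\le4\|XY^T\|_F^2\le4T/\kappa .$$
Each step thus has length at most $\ell$. By (iv), $H[\Delta]\le\beta_{\kappa t}\|\Delta\|_F^2$. Taylor's theorem and (v) bound the increase in one step by $2\alpha^2(\beta_{\kappa t}+\eta)T/\kappa$.

Each step lowers $\operatorname{tr}D$ by $\alpha^2$, so $\sum\alpha^2\le T$. This proves the loss bound. Each step also either lowers the rank of $D$ or has $\alpha^2=\ell^2\kappa/(4T)$, which bounds the number of steps. ∎

*Proof of Theorem 1.* In Algorithm 1, $A$ only decreases in the semidefinite order. Its rank is at most $4t_s$ before stage $s$ and at most $2t_s$ afterwards. At stage $s$ we therefore have
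$$\operatorname{rank}D_0\le3t_s,\qquad\|D_0\|_{\rm op}\le\sigma_{t_s},\qquad T\le3t_s\sigma_{t_s}.\tag{2}$$
Apply Lemma 1 at each stage. Letting $\eta\to0$ and using compactness gives $\widehat W\in\mathcal K$ with
$$\operatorname{rank}\widehat W\le3k+2\sum_s\kappa_s,\qquad f(\widehat W)-f(W)\le18\sum_s\frac{\beta_{\kappa_st_s}\,t_s^2\sigma_{t_s}^2}{\kappa_s}.\tag{3}$$
Take $\kappa_s=18Jk$. Since $k\le t_s<d$, each of the $J$ stages costs at most $E(k)/J$. The rank is at most $40J^2k$.

The profiles hold on the whole product set, so we can treat the layers one after another and add the increases. For fixed $\eta$, the additional loss is at most $2\eta\sum_lJ_l\|W^l\|_*^2$, which we make at most $\xi$. With Lipschitz Hessian blocks we may take $\ell=\eta/\rho$, and Lemma 1 bounds the number of steps. ∎

The function $E^l$ involves only the two spectra of layer $l$. Given a common price $\delta$ per parameter, each layer can therefore minimize $E^l(k)+\delta k(p_l+q_l)$ on its own. As in [Guo and Yu, 2025], only one scalar has to be searched.

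*Proof of the upper bound in Theorem 3.* We randomize Algorithm 2. Fix a stage, write $t=t_s$ and $\kappa=\kappa_s$, and work in orthonormal coordinates $e_1,\dots,e_n$ of the range of $D_0$, where $n\le3t$.

Keep conditions (i) and (iii), and require $\Delta$ to be orthogonal to the top $\min(\kappa t,pq)$ eigenvectors of the constant Hessian. The admissible matrices $Y$ form a space of dimension
$$N\ge2\kappa(t+1)-\kappa t-1\ge\kappa t.$$
Take an orthonormal basis $Y_1,\dots,Y_N$ of this space and the largest $\alpha$ with $D\succeq\alpha^2Y_iY_i^T$ for all $i$. Draw $Y$ uniformly from $\{\pm Y_i\}$ and update as before.

Each step lowers $\operatorname{rank}D$ with probability at least $1/(6\kappa t)$, so the process stops in finite expected time. By (1), $Z=XX^T+D$ is a martingale starting at $D_0$. It is bounded, since it is positive semidefinite with constant trace.

Let $\widetilde H\succeq0$ be obtained from $H$ by setting its top $\kappa t$ eigenvalues and all negative eigenvalues to zero. Then $H[\Delta]\le\widetilde H[\Delta]$ for admissible steps. Define a fixed matrix $B\succeq0$ by
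$$x^TBx=\sum_{i\le n}\widetilde H[xe_i^T+e_ix^T].$$
The trace of $\widetilde H$ on a subspace of dimension $n^2$ is at most the sum of its $n^2$ largest eigenvalues. Hence
$$\operatorname{tr}B\le4\sum_{i,j\le n}\widetilde H[e_ie_j^T]\le4\tau_s,\qquad\text{where }\tau_s=\sum_{j=\kappa t+1}^{\kappa t+9t^2}\beta_j .$$

The nonnegative form $Y\mapsto\widetilde H[XY^T+YX^T]$ has trace $\langle B,XX^T\rangle\le\langle B,Z\rangle$. The linear term of $f$ averages to zero. The conditional expected increase in one step is therefore at most $\alpha^2\langle B,Z\rangle/(2\kappa t)$.

Each $\alpha$ is determined before its step is drawn, and $Z$ is the conditional expectation of its final value $Z_{\rm end}$. Thus
$$\mathbb E\sum\alpha^2\langle B,Z\rangle=\mathbb E\Big[\langle B,Z_{\rm end}\rangle\sum\alpha^2\Big]\le T\langle B,D_0\rangle .$$
By (2), some outcome of the stage costs at most $6\sigma_t^2\tau_s/\kappa$. We obtain the rank bound in (3), together with
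$$f(\widehat W)-f(W)\le6\sum_s\sigma_{t_s}^2\tau_s/\kappa_s .\tag{4}$$

Now take $\kappa_s=54J^2k$, so that every index in $\tau_s$ exceeds $k^2$. For $j\le t^2$, put $u=\lfloor\sqrt j\rfloor\in[k,t]$. Then
$$\beta_j\sigma_t^2\le\beta_{u^2}\sigma_u^2\le4kQ(k)/j.$$
For $j>t^2$, we have $\beta_j\sigma_t^2\le kQ(k)/t^2$. It follows that
$$\sigma_t^2\tau_s\le\big(8\ln(t/k)+9\big)kQ(k)\le9JkQ(k).$$
So (4) is at most $Q(k)$, and the rank is at most $120J^3k$. ∎

### 4.3 Integrating the Hoyer Penalty

If $\operatorname{rank}W>k$, let $\mu>0$ solve $\sum_i\min(1,\sigma_i/\mu)=k$, and define
$$V_k(W)=\sum_i\sigma_i(\mu-\sigma_i)_+ .$$
At most $k-1$ singular values are at least $\mu$. If $\operatorname{rank}W\le k$, set $V_k(W)=0$.

With $h(W)=\|W\|_*^2/\|W\|_F^2$ denoting the squared Hoyer penalty, we have $V_1(W)=\|W\|_F^2\,(h(W)-1)$. Thus $V_k$ is an unnormalized rank-$k$ form of that penalty.

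**Theorem 4** (Exact cost for a constant profile). *For every profile and all integers $k\ge1$ and $e\ge0$,*
$$\mathcal E(k+e)\le\tfrac12\,\beta_{(e+1)(e+4)/2}\,V_k(W).$$
*If $\beta_j=\beta$ for all $j\ge2$, then $\mathcal E(k)=\mathcal Q(k)=\frac12\beta V_k(W)$.*

*Proof of the upper bound.* Assume $\operatorname{rank}W>k$. Freeze the $j$ singular components with $\sigma_i\ge\mu$. Replace the diagonal matrix of the remaining singular values by a variable $S$ satisfying
$$0\preceq S\preceq\mu I,\qquad\operatorname{tr}S=(k-j)\mu.$$
For $\gamma>\beta_{(e+1)(e+4)/2}$, minimize $f+\frac\gamma2\operatorname{tr}\big(S(\mu I-S)\big)$ over this compact set. The penalty is nonnegative and equals $\frac\gamma2V_k(W)$ at $W$. So the minimizer increases $f$ by at most that amount.

Suppose the resulting layer has rank at least $k+e+1$. The trace constraint forces $S$ to have at least $e+2$ eigenvalues strictly between $0$ and $\mu$. On the span of their eigenvectors, every small traceless symmetric perturbation is feasible. These perturbations form a space of dimension at least
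$$(e+2)(e+3)/2-1=(e+1)(e+4)/2.$$
Minimality gives $H[\Delta]\ge\gamma\|\Delta\|_F^2$ on this space, which contradicts the profile. Finally, let $\gamma$ decrease to its bound and use compactness. ∎

The matching lower bound is proved in Section 5.1. The same dimension count applies to the squared Hoyer penalty itself.

**Proposition 1.** *Let $\lambda>0$, and let $W$ be a local minimizer of $f+\lambda h$ of rank $r\ge2$. Then $H$ has at least $r(r+1)/2-2$ eigenvalues that are at least $2\lambda h(W)/\|W\|_F^2$.*

*Proof.* Write $W=U\Sigma V^T$ with $\Sigma$ of size $r\times r$. Perturb $\Sigma$ by $\alpha\Delta$, where $\Delta$ is symmetric and orthogonal to both $I$ and $\Sigma$. For small $\alpha$, the nuclear norm is constant and the squared Frobenius norm grows by $\alpha^2\|\Delta\|_F^2$. Minimality gives $H[U\Delta V^T]\ge2\lambda h(W)\|\Delta\|_F^2/\|W\|_F^2$. These directions form a space of dimension at least $r(r+1)/2-2$. ∎

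The nuclear norm is constant along these directions and has no such property. Consider
$$f(W)=(\operatorname{tr}W-1)^2+\eta\|W\|_F^2$$
on $d\times d$ matrices, with $0<\eta<\min(1,\lambda)$.

- With any nuclear penalty, strict convexity and symmetry make the minimizer $cI$, where $0\le c\le1/d$. Its rank-$r$ truncation has loss at least $(1-r/d)^2$.
- A minimizer of $f+\lambda h$ over $W\ne0$ has $f\le\eta$, by comparison with $e_1e_1^T$. Hence $\|W\|_F\le1$. All but one Hessian eigenvalue equal $2\eta$, so Proposition 1 gives rank at most two.

## 5 Evaluation of Optimality

### 5.1 Quadratic Lower Bounds

*Proof of the lower bound in Theorem 4.* Assume $\operatorname{rank}W>k$, and let $N=\sum_{i\le d}(\mu-\sigma_i)_+u_iv_i^T$. The loss
$$f(W')=\tfrac\beta2\|W'-W\|_F^2+\tfrac\Lambda2\langle N,W'-W\rangle^2$$
has the constant profile for every $\Lambda>0$.

Since $\sum_i(\mu-\sigma_i)_+=(d-k)\mu$, we have $\|N\|_F^2=(d-k)\mu^2-V_k(W)$. The singular values of $W+N$ beyond the $k$-th all equal $\mu$. Let $W'$ have rank at most $k$, and put $x=\langle N,W'-W\rangle$. The Eckart–Young theorem gives
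$$\|W'-W\|_F^2=\|W'-(W+N)\|_F^2-\|N\|_F^2+2x\ge V_k(W)+2x .$$
Minimizing over $x$ yields
$$f(W')\ge\tfrac\beta2V_k(W)-\beta^2/(2\Lambda).\tag{5}$$
Letting $\Lambda\to\infty$ completes the proof. ∎

The remaining lower bounds use a common reduction. Given $100\le k\le t\le d$ with $\sigma=\sigma_t>0$, put
$$r=\lfloor k/100\rfloor,\qquad n=\lfloor t/2\rfloor .$$
Then $n\ge49r$ and $n^2/r\ge24t^2/k$.

Let $P_1$ have columns $u_1,\dots,u_n$. Let $P_2$ have columns $v_i\cos\theta_i+v_{n+i}\sin\theta_i$ for $i\le n$, where $\cos\theta_i=\sigma/\sigma_i$. Both matrices have orthonormal columns. The map
$$W'\mapsto S=P_1^TW'P_2\in\mathbb R^{n\times n}$$
sends $W$ to $\sigma I$ and does not increase rank. Composing a function of $S$ with this map only adds zero Hessian eigenvalues. It therefore suffices to construct losses in the variable $S$.

*Proof of the lower bound in Theorem 3.* Assume $Q(k)>0$, and let $t$ attain its maximum. Use the quadratic above with $\sigma I$ in place of $W$, rank $r$ in place of $k$, and $\beta=\beta_{t^2}$. Its Hessian has $n^2\le t^2$ nonzero eigenvalues, all but one equal to $\beta_{t^2}$, so it has the required profile. Moreover,
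$$V_r(\sigma I)=n\sigma^2(n/r-1)\ge12t^2\sigma^2/k.$$
For large $\Lambda$, (5) gives a loss of at least $Q(k)$. ∎

### 5.2 The Lower Bound for Smooth Losses

The quadratic construction uses $n^2$ sharp directions. We now obtain a gap of the same order with only $O(rn)$ of them, by letting them follow the leading singular vectors of the argument.

**Lemma 2.** *There is a norm $u$ on $\mathbb R^{n\times n}$, smooth away from zero, with $u(S)\ge\|S\|_{\rm op}$ and $u(I)^2=2$. At each $S\neq0$, the Hessian of $u^2/2$ has trace at most $32n$ on some hyperplane.*

*Proof.* For $\|S\|_{\rm op}<1$, set
$$\widetilde S=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad R=(I-\widetilde S)^{-1},\qquad G(S)=\operatorname{tr}R=\sum_i\frac2{1-\sigma_i(S)^2}.$$
The function $G$ is even and convex, has $G(0)=2n$, and diverges at the boundary of its domain. Let $u$ be the norm with unit ball $\{G\le4n\}$. Then $u\ge\|\cdot\|_{\rm op}$ and $u(I)^2=2$.

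On the unit sphere of $u$, we have $\operatorname{tr}R^2\ge(\operatorname{tr}R)^2/(2n)=2\operatorname{tr}R$. Hence
$$\langle\nabla G,S\rangle=\operatorname{tr}R^2-\operatorname{tr}R\ge\tfrac12\operatorname{tr}R^2>0,$$
and $u$ is smooth away from zero by the implicit function theorem.

Next, $\nabla^2G[\Delta]=2\|R\widetilde\Delta R^{1/2}\|_F^2$. For $\Delta=e_ie_j^T$ and $j'=n+j$, this is at most
$$4\big((R^2)_{ii}R_{j'j'}+(R^2)_{j'j'}R_{ii}\big).$$
Summing over $i$ and $j$ gives $\operatorname{tr}\nabla^2G\le4\operatorname{tr}R^2\operatorname{tr}R=16n\operatorname{tr}R^2$.

For $\Delta$ tangent to the unit sphere, differentiating $G(S/u(S))=4n$ twice gives
$$\nabla^2(u^2/2)[\Delta]=\nabla^2G[\Delta]\big/\langle\nabla G,S\rangle .$$
Since $\nabla^2G\succeq0$, the trace on the tangent hyperplane is at most $32n$. The Hessian of $u^2/2$ is homogeneous of degree zero, so the bound holds at every $S\ne0$. ∎

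*Proof of Theorem 2.* It suffices to treat one layer and add the resulting losses. Assume $E(k)>0$, let $t$ attain its maximum, and use the reduction above. Define
$$g=\tfrac r2u^2,\qquad M(S)=\min_Y\big\{\tfrac12\|S-Y\|_F^2+g(Y)\big\},$$
$$\phi(S)=M(S)-\tfrac18\|S\|_F^2-\gamma\operatorname{tr}S,\qquad\gamma=\frac{n\sigma}{4r}.$$

*Curvature.* For $S\ne0$, the minimizer $Y$ solves $Y+\nabla g(Y)=S$ and is nonzero. By the inverse function theorem, $M$ is smooth there, with
$$\nabla^2M(S)=\nabla^2g(Y)\big(I+\nabla^2g(Y)\big)^{-1}.$$
Each eigenvalue $\nu\ge0$ of $\nabla^2g(Y)$ thus gives an eigenvalue $\nu/(1+\nu)-1/4$ of $\nabla^2\phi(S)$. This is less than $1$, and it is positive only if $\nu>1/3$. By Lemma 2 and eigenvalue interlacing, $\nabla^2\phi$ has at most $96rn$ positive eigenvalues.

*Gap.* Let $\operatorname{rank}S\le r$. Projecting onto the column space of $S$ gives, for every $Y$,
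$$\|S\|_F\le\|S-Y\|_F+\sqrt r\,u(Y).$$
Hence $M(S)\ge\frac14\|S\|_F^2$, and
$$\phi(S)\ge\tfrac18\|S\|_F^2-\gamma\sqrt r\,\|S\|_F\ge-2\gamma^2r .$$
On the other hand, $M(\sigma I)\le g(\sigma I)=r\sigma^2\le n\sigma^2/8$, so $\phi(\sigma I)\le-\gamma n\sigma$. Therefore
$$\phi(S)-\phi(\sigma I)\ge\Gamma:=\frac{n^2\sigma^2}{8r}\qquad\text{whenever }\operatorname{rank}S\le r .$$

*The loss.* Choose a smooth function $\chi$ with $0\le\chi'\le1$ that equals $0$ on $(-\infty,0]$ and $\Gamma/2$ on $[3\Gamma/4,\infty)$. Set
$$f(S)=\beta_{kt}\,\chi\big(\phi(S)-\phi(\sigma I)\big).$$
By the gap estimate, $f$ is constant near $S=0$, so it is smooth everywhere. It is nonnegative and vanishes at $\sigma I$.

Away from zero, its Hessian is $\beta_{kt}\chi'\nabla^2\phi$ plus a term of rank at most one. So every eigenvalue after the first is at most $\beta_{kt}$, and at most $96rn+1\le kt$ eigenvalues are positive. Thus $f$ has profile $\beta$. On matrices of rank at most $r$,
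$$f=\frac{\beta_{kt}\,n^2\sigma^2}{16r}\ge\frac{\beta_{kt}\,t^2\sigma_t^2}{k}=E(k).\qquad∎$$

### 5.3 Power Laws and the Logarithmic Factor

*Proof of Corollary 1.* The lower bounds follow from Theorems 2 and 3 with $k=100r$.

For the upper bounds, let $s^*=0$ in the first case of each formula and $s^*=J-1$ in the second. Take
$$\kappa_s=\lceil2^{-c|s-s^*|}k\rceil$$
for a small constant $c\in(0,1)$. The rank in (3) is then $O(k)+2J$, so it is at most $r$ for a suitable $k\asymp r$.

The $s$-th term of (3) is $18\kappa_s^{-1-a}t_s^{2-a-2b}$. In (4), we have
$$\tau_s=\begin{cases}O(t_s^{2-2a}),&a<1,\\ O(s+1),&a=1,\\ O\big((\kappa_st_s)^{1-a}\big),&a>1.\end{cases}$$
The middle case uses $s^*=0$, which gives $\kappa_st_s\ge k^2$. For small enough $c$, the resulting bounds on the terms decay geometrically in $|s-s^*|$. At $s=s^*$ they have the stated orders. ∎

The factor $\log^2d$ in Theorem 1 cannot be removed in general. Take $\beta_j=1$ and $\sigma_i=1/i$, so that $E(k)=1/k$. In the definition of $V_r$, we have $\mu\ge r^{-1}\sum_{i>r}\sigma_i$. Theorem 4 then gives
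$$\mathcal E(r)\ge\frac1{2r}\Big(\ln^2\frac{d+1}{r+1}-1\Big).$$
For $k\le d^{1/3}$, guaranteeing loss $E(k)$ therefore requires rank $\Omega(k\log^2d)$.

### 5.4 Comparison with Post-Training Selection

Call a deterministic compression rule *one-shot* if it sees only $W$ and the derivatives of $f$ at $W$, of all orders. This includes truncated SVD and Hessian-based corrections computed at the trained weights.

**Proposition 2.** *Let $\operatorname{rank}W>r\ge1$ and $\Lambda>0$. For every one-shot rule with output rank at most $r$, there is a smooth convex loss, minimized at $W$, whose Hessian everywhere has rank at most one and norm at most $\Lambda$, such that:*

1. *the rule increases the loss by at least $\frac\Lambda3\sum_{i>r}\sigma_i^2$;*
2. *the penalized training of Theorem 4 reaches rank at most one with an arbitrarily small increase.*

*Proof.* Let $\widehat W$ be the rule's output for the zero loss. Put $x=\|\widehat W-W\|_F$ and $N=(\widehat W-W)/x$. Choose a smooth function $\chi$ that vanishes on $(-\infty,x/100]$, has $0\le\chi''\le\Lambda$, and has $\chi''=\Lambda$ on $[x/10,\infty)$. Set $f(W')=\chi(\langle N,W'-W\rangle)$.

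This loss vanishes near $W$, so the rule again returns $\widehat W$. Then $f(\widehat W)\ge\Lambda x^2/3$, and the Eckart–Young theorem gives the first claim. The loss has profile zero, so the proof of Theorem 4, with $k=1$, $e=0$ and any $\gamma>0$, gives the second. ∎

Thus one-shot rules gain nothing, in the worst case, from decay of the Hessian spectrum. For $a+2b>2$ and $\Lambda=1$, their loss is $\Omega(r^{1-2b})$ in the range of Corollary 1. During-training selection achieves $O(r^{1-2b}\cdot r^{-2a})$.

## 6 Final Remarks

We have determined, up to logarithmic factors in the rank, the worst-case cost of a rank constraint for smooth losses with given bounds on all but the largest Hessian eigenvalue. The $t$-th singular value is charged at the $kt$-th Hessian eigenvalue, or at the $t^2$-th when the loss is quadratic. The worst-case cost separates over layers, and for constant profiles it is exactly a Hoyer-type penalty.

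These results have several limits. They require a $C^2$ loss, which excludes the empirical loss of a ReLU network unless it is smoothed. The eigenvalue bounds must hold along the path of the weights, not only at its start. The lower bounds range over all losses with a given profile, so a particular architecture, or a bound on the largest eigenvalue, may allow better compression. Finally, the algorithms use second-order information, the constants in Theorems 1–3 are not optimized, and we report no experiments.

## Ethical Statement

This work is theoretical and involves no data or human subjects.

## References

[Abbasi *et al.*, 2026] A. Abbasi, C. Thrash, H. Qin, S. Sharma, S. Seifi, and S. Kolouri. Zero Sum SVD: Balancing loss sensitivity for low rank LLM compression. arXiv:2602.02848, 2026.

[Barvinok, 1995] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13, 1995.

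[Batson *et al.*, 2012] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[Benzing *et al.*, 2019] F. Benzing, M. Gauy, A. Mujika, A. Martinsson, and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. In *ICML*, 2019.

[Carlsson, 2019] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *Journal of Optimization Theory and Applications*, 183, 2019.

[Ghorbani *et al.*, 2019] B. Ghorbani, S. Krishnan, and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. In *ICML*, 2019.

[González-Martínez, 2025] D. González-Martínez. BALF: Budgeted activation-aware low-rank factorization for fine-tuning-free model compression. arXiv:2509.25136, 2025.

[González-Martínez and Liu, 2026] D. González-Martínez and S. Liu. SLORR: Simple and efficient in-training low-rank regularization. arXiv:2607.08754, 2026.

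[Guo and Yu, 2025] Y. Guo and A. Yu. Integrating independent layer-wise rank selection with low-rank SVD training for model compression: A theory-driven approach. In *IJCAI*, 2025.

[Hassibi and Stork, 1992] B. Hassibi and D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. In *NeurIPS*, 1992.

[Lovett and Meka, 2015] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5), 2015.

[McDonald *et al.*, 2014] A. McDonald, M. Pontil, and D. Stamos. Spectral $k$-support norm regularization. In *NeurIPS*, 2014.

[Pataki, 1998] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2), 1998.

[So *et al.*, 2008] A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Mathematics of Operations Research*, 33(4), 2008.

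[Yang *et al.*, 2020] H. Yang, M. Tang, W. Wen, F. Yan, D. Hu, A. Li, H. Li, and Y. Chen. Learning low-rank deep neural networks via singular vector orthogonality regularization and singular value sparsification. In *CVPR Workshops*, 2020.

[Zaccone *et al.*, 2026] R. Zaccone, S. Laskaridis, M. Ciccone, and S. Horváth. FlexRank: Nested low-rank knowledge decomposition for adaptive model deployment. arXiv:2602.02680, 2026.
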